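# A short proof of the Dauer–Gallagher characterization of maximal efficient faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P=\{y\in\mathbb R^k: Hy\ge g\}$. Dauer and Gallagher showed that a nonempty face with $m$ active constraints is a maximal efficient face of dimension $k-m$ if, and only if, its active rows form a minimal family having a strictly positive nonnegative combination. A short, self-contained proof is given, for general $H$ and for nonnegative $H$. The two appeals to Motzkin's theorem and the appeal to Carathéodory's theorem in the original proof are removed. Only elementary linear algebra and the existence of a point of least norm in a polytope are used. As in the original theorem, $P$ need not be bounded or full-dimensional, and the system may contain redundant inequalities.

*Keywords:* Multiple criteria linear programming; Maximal efficient faces; Objective space analysis

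## 1. Introduction

The efficient set of the multiple objective linear program

$$\text{(MOLP)}\qquad \text{Minimize } Cx \quad\text{subject to } x\in X,$$

with $X$ a polyhedron and $C$ a $k\times n$ matrix, is a union of maximal efficient faces. Methods such as those of Ecker, Hegner and Kouada [3] and Armand [1] find these faces in $X$. Dauer and Gallagher [2] work instead with a polyhedron $P\subseteq\mathbb R^k$ in objective space. Their main theorem [2, Theorem 3.3] identifies, from the active rows alone, the maximal efficient faces whose codimension equals their number of active constraints. It underlies their algorithm for faces of dimensions $k-1$ and $k-2$.

The proof in [2], which is the only one we know of, has three stages. An efficiency test is derived from Motzkin's theorem of the alternative. A second proposition refines the test by means of Carathéodory's theorem. Finally, Motzkin's theorem is applied again, to a partition of the active rows, in order to construct a larger face and determine its active constraints.

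The purpose of this paper is to prove the full theorem more directly. In Section 2 the efficiency test is read off from a single point of least norm. In Section 3 we show that, for an efficient face, the minimality condition fails exactly when the face is not maximal or its active rows are dependent. This takes one inclusion, one ratio test and one linear system. The second proposition of [2] is not needed, and the active constraints of the larger face never have to be determined.

The ingredients are classical, and our contribution is their arrangement. The efficiency test is [2, Proposition 3.1(a)], a facewise form of the weighted-sum characterization of efficiency (see Isermann [4]). We prove it by the argument that von Neumann and Morgenstern [7, Section 16] gave for Ville's theorem of the alternative [6]. The perturbation of an inner point and the first of the three steps in Section 3 follow [2]. The ratio test is the familiar device from the proof of Carathéodory's theorem. The independence it yields is also known from the work of Johnson, Kerr and Stanford [5] on minimally semipositive matrices. None of these results is assumed in the proof.

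## 2. Efficient faces

In this section we fix notation and prove the efficiency test. Throughout, $k\ge1$ and

$$P=\{y\in\mathbb R^k: Hy\ge g\},$$

where $H$ has rows $h_j$. The relations $\ge$ and $>$ between vectors are required to hold in every component. A point $z$ *dominates* $y$ if $z\le y$ and $z\ne y$. A face is *efficient* if none of its points is dominated by a point of $P$. It is *maximal efficient* if, in addition, no efficient face properly contains it.

The nonempty faces of $P$ are the nonempty sets of the form

$$F_J=\{y\in P: h_jy=g_j \text{ for all } j\in J\}.$$

For such a face $F$, let $\mathrm{id}(F)$ be the set of indices $j$ for which $h_jy=g_j$ on all of $F$, so that $F=F_{\mathrm{id}(F)}$. Let $A$ be the matrix with rows $h_j$, $j\in \mathrm{id}(F)$.

For each $j\notin\mathrm{id}(F)$, some point of $F$ satisfies the $j$-th inequality strictly. The average of these points (or any point of $F$, if there is no such $j$) is an *inner point*: a point $y\in F$ at which all these inequalities are strict. For an inner point $y$,

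$$Ad\ge0\quad\Longrightarrow\quad y+td\in P\ \text{ for all sufficiently small } t>0. \tag{$*$}$$

Since $F=P\cap(y+\ker A)$, applying $(*)$ to $d\in\ker A$ gives $\dim(F)=k-\operatorname{rank}(A)$. Thus $\dim(F)=k-|\mathrm{id}(F)|$ *if, and only if, the rows of $A$ are linearly independent.*

Call an index set $J$ *positive* if $\sum_{j\in J}\alpha_jh_j>0$ for some scalars $\alpha_j\ge0$. The empty set is not positive, and every superset of a positive set is positive.

**Proposition 2.1.** *A nonempty face $F$ of $P$ is efficient if, and only if, $\mathrm{id}(F)$ is positive.*

**Proof.** Suppose $\alpha\ge0$ and $\alpha^{\mathrm T}A>0$. For $y\in F$ and $z\in P$ we have $A(z-y)\ge0$, and so $(\alpha^{\mathrm T}A)(z-y)\ge0$. Hence $z$ cannot dominate $y$.

Conversely, suppose $F$ is efficient, and let $y$ be an inner point. Let $K\subseteq\mathbb R^{\mathrm{id}(F)}$ be the convex hull of the columns of $A$ and the unit vectors, and let $\alpha$ be a point of $K$ of least Euclidean norm.

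If $\alpha=0$, then $Au+s=0$ for some $u\ge0$ and $s\ge0$, not both zero, and this forces $u\ne0$. As $A(-u)=s\ge0$, $(*)$ gives a point $y-tu\in P$ dominating $y$, a contradiction. Hence $\alpha\ne0$.

For $w\in K$, the function $\|\alpha+t(w-\alpha)\|^2$ on $[0,1]$ is least at $t=0$. Its derivative there is nonnegative, so

$$\alpha^{\mathrm T}w\ge\|\alpha\|^2>0 .$$

The unit vectors $w$ give $\alpha>0$, and the columns $w$ of $A$ give $\alpha^{\mathrm T}A>0$. $\square$

## 3. Maximal efficient faces

We now state and prove the theorem of Dauer and Gallagher.

**Theorem 3.1.** *Let $F$ be a nonempty face of $P=\{y\in\mathbb R^k:Hy\ge g\}$, and put $I=\mathrm{id}(F)$.*

(a) *$F$ is a maximal efficient face of dimension $k-|I|$ if, and only if,*

1. *$\sum_{j\in I}\alpha_jh_j>0$ for some scalars $\alpha_j\ge0$, and*
2. *there are no $J\subsetneq I$ and scalars $\beta_j\ge0$ with $\sum_{j\in J}\beta_jh_j>0$.*

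(b) *If $H$ is nonnegative, the same equivalence holds with* (1) *and* (2) *replaced by*

3. *$\sum_{j\in I}h_j>0$, and*
4. *there is no $J\subsetneq I$ with $\sum_{j\in J}h_j>0$.*

**Proof.** (a): By Proposition 2.1, either side of the equivalence implies both that $F$ is efficient and that (1) holds, so assume both. It remains to show that $I$ has a positive proper subset exactly when $F$ is not maximal or the rows of $A$ are dependent.

*Suppose $F$ is not maximal.* If $G\supsetneq F$ is an efficient face, then $\mathrm{id}(G)$ is a proper subset of $I$, and it is positive by Proposition 2.1.

*Suppose the rows are dependent.* Choose $\gamma$ with $\gamma^{\mathrm T}A=0$ and with some positive component. With $\alpha$ as in (1), put $t=\min\{\alpha_j/\gamma_j:\gamma_j>0\}$. Then $\beta=\alpha-t\gamma$ is nonnegative, has a zero component, and satisfies $\beta^{\mathrm T}A=\alpha^{\mathrm T}A>0$. Its support is a positive proper subset of $I$.

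*Conversely, suppose $J\subsetneq I$ is positive and the rows are independent.* Pick $i\in I\setminus J$. Since $A$ has full row rank, we can solve $Ad=e_i$, where $e_i$ is the unit vector indexed by $i$. If $y$ is an inner point of $F$, then $(*)$ gives $y+td\in F_J\setminus F$ for small $t>0$. So the face $F_J$ properly contains $F$. It is efficient by Proposition 2.1, because $\mathrm{id}(F_J)\supseteq J$. Hence $F$ is not maximal.

(b): If $H$ is nonnegative, then $J$ is positive exactly when every column of $H$ has a nonzero entry in some row indexed by $J$, that is, when $\sum_{j\in J}h_j>0$. So (1) is equivalent to (3), and (2) to (4). $\square$

The following example shows that each of the two causes for the failure of condition (2) can occur without the other.

**Example 3.2.** Let $h_1=[1,0]$, $h_2=[1,1]$ and $g=0$, and let $F=\{(0,0)^{\mathrm T}\}$. The set $J=\{2\}$ is positive and the rows are independent. Solving $Ad=e_1$ gives $d=(1,-1)^{\mathrm T}$, which generates an efficient ray containing $F$. Thus $F$ is not maximal.

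If the inequality $y_2\ge0$ is added, then $P=\mathbb R^2_+$ and $F$ is a maximal efficient face. The set $J$ is still positive, but now the three active rows are dependent.

**Remarks 3.3.** (a) In the terminology of [5], conditions (1) and (2) say that $A^{\mathrm T}$ is *minimally semipositive*. By [5, Theorem 3.6], a matrix has this property if, and only if, it maps some nonnegative vector to a strictly positive one and has a nonnegative left inverse. The ratio test above proves only the small part of this result that we need, namely that the columns of such a matrix are independent.

(b) The one step beyond linear algebra, the least-norm argument, supplies a fact that the theorem itself contains. This is Ville's theorem: *if $B$ is an $m\times k$ matrix and no nonzero $u\ge0$ satisfies $Bu\le0$, then $\alpha^{\mathrm T}B>0$ for some $\alpha\ge0$.*

To recover it from Theorem 3.1, take $H=[\,B\ \ I_m\,]$, with $I_m$ the identity matrix, and $g=0$. The face $\ker H$ is efficient, since $Bu+s\le0$ with $u\ge0$ and $s\ge0$ forces $u=0$ and $s=0$. It therefore lies in a maximal efficient face $G$. The rows of $H$ are independent, so $\dim(G)=k+m-|\mathrm{id}(G)|$. Condition (1) for $G$, with the multipliers extended by zeros, gives the required $\alpha$.

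## 4. Summary and conclusion

Both parts of the Dauer–Gallagher theorem have been proved under the original hypotheses. A point of least norm yields the efficiency test. Given that test, the theorem follows from the two elementary alternatives for the active rows. If they are dependent, a ratio test removes one multiplier. If they are independent, one linear system releases any chosen constraint while keeping the others active.

As in [2], the theorem concerns only faces of dimension $k-|\mathrm{id}(F)|$. Example 3.2 shows that condition (2) can fail at a maximal efficient face with dependent active rows, and such faces require a different criterion.
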